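# Limits of Nondiagonal Weighting for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Richardson-type method of Censor and Elfving for solvable linear inequalities couples the violated inequalities through a nonnegative positive definite matrix. We show that for constant steps a diagonal matrix always comes within a factor $2\pi$ of any such matrix, in the condition number that governs the worst-case contraction per step. The constant $2\pi$ is best possible. For steps adapted to the violated set no such comparison holds. For these we construct $3\ell+1$ inequalities on which switching among fewer than $e^{\ell/8}$ matrices, with relaxation bounded away from 2, gains at most a constant factor over the identity matrix in the worst-case number of steps needed to halve the error.

## 1. INTRODUCTION

Censor and Elfving [2] carried Richardson's iteration over from linear equations to linear inequalities. Their method fixes a positive definite matrix $M$ with nonnegative entries. At each step it strikes out the rows and columns of $M$ that belong to satisfied inequalities, and weights the residuals by what is left. A diagonal $M$ gives a method of Cimmino's type [3], which moves toward a weighted average of projections. For equations $Ax=b$ a full matrix can be arbitrarily better than every diagonal one: if the rows of $A$ are independent, then $M=(AA^T)^{-1}$ solves the system in one step.

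We ask how much of this advantage survives for inequalities, and answer for two kinds of step rule. First we take the constant steps allowed by the convergence theorem of [2]. The worst-case contraction of the distance to the solution set is then governed by a condition number. We prove that on *every* solvable system a diagonal matrix comes within a factor $2\pi$ of the condition number of $M$, and we construct examples showing that no smaller factor will do. A comparison with a larger constant holds for iteration counts, even for prescribed sequences of matrices, when the relaxation is bounded away from 2.

Secondly, we let the step depend on the violated set, as [2] also permits. A full matrix can then gain an unbounded factor on special systems, but it gains only a constant in the worst case. We exhibit $3\ell+1$ inequalities on which no family of fewer than $e^{\ell/8}$ positive semidefinite matrices halves the error from all starting points essentially faster than the identity matrix. The relaxation is again bounded away from 2, but the matrices may have negative entries, and the method may switch among them with full knowledge of the system. Methods with momentum, with a change of variables, or with steps beyond the bound of [2] are not considered.

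The diagonal method was studied further by De Pierro and Iusem [4]. Leventhal and Lewis [9] and Necoara, Richtárik, and Patrascu [10] bound the rates of projection methods in terms of Hoffman's constant [8], and our condition number is of the kind used in [10]. For optimal weights or probabilities in the case of equations, see Gower [6] and Sharma [12]. The lower bounds of Goffin [5] and Telgen [14] concern projection onto one half space at a time. They do not cover coupled steps, such as those of [2] or the surrogate steps of Yang and Murty [16], and we know of no earlier lower bound valid for all choices of $M$. Our Proposition 1 uses the duality and Gaussian averaging familiar from the little Grothendieck theorem; see Pisier [11]. Its nearest relative is Tselishchev's rescaling theorem for unconditional frames [15]; see also [1]. There all subsets of the indices are under control, whereas here only the violated sets are.

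## 2. THE ALGORITHM WITH A CONSTANT STEP

Let $A$ be a real $p\times n$ matrix with nonzero rows $a_i^T$. We always assume that the solution set $L$ of

$$Ax\le b \tag{1}$$

is nonempty. Write $d(x)$ for the Euclidean distance from $x$ to $L$, and put

$$r(x)\triangleq Ax-b,\qquad I(x)\triangleq\{i\mid r_i(x)>0\}.$$

The componentwise positive part of a vector $u$ is $u_+$, and that of $r(x)$ is $r_+(x)$.

The spectral radius is denoted by $\rho$ and the identity matrix by $\mathrm{Id}$. Positive semidefinite matrices are understood to be symmetric, and $P\succeq Q$ means that $P-Q$ is positive semidefinite. For an index set $J$, let $D_J$ be the diagonal matrix with ones in the positions $J$ and zeros elsewhere. For $M\succeq0$ define

$$\|u\|_M\triangleq(u^TMu)^{1/2},\qquad M^J\triangleq D_JMD_J,\qquad \rho_J(M)\triangleq\rho(A^TM^JA).$$

**DEFINITION 1.** A *weight matrix* is a nonzero positive semidefinite $p\times p$ matrix $M$ with nonnegative entries. Its *condition number* for (1) is $\kappa(M)\triangleq\bar\rho(M)/\mu(M)$, where

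$$\bar\rho(M)\triangleq\max_{x\in\mathbb R^n}\rho_{I(x)}(M),\qquad \mu(M)\triangleq\inf_{x\notin L}\frac{\|r_+(x)\|_M^2}{d(x)^2}. \tag{2}$$

We set $\kappa(M)=\infty$ if $\mu(M)=0$.

The matrices of [2] are the positive definite weight matrices. For them $\kappa(M)<\infty$, because Hoffman's theorem [8] bounds $d(x)$ by a constant multiple of $\|r_+(x)\|$. Proposition 1 below shows that $\bar\rho(M)>0$ for every weight matrix.

**ALGORITHM 1.** Given a weight matrix $M$, a number $0<\omega<2$, and $x^0\in\mathbb R^n$, put

$$x^{k+1}=x^k-\alpha A^TM^{I(x^k)}r(x^k),\qquad \alpha=\frac{\omega}{\bar\rho(M)}. \tag{3}$$

These are exactly the constant steps that satisfy the condition $0<\alpha<2/\rho_{I(x^k)}(M)$ of [2] from every starting point. If $M=\Delta$ is diagonal, (3) is a relaxed Cimmino iteration with masses proportional to $\Delta_{ii}\|a_i\|^2$.

Let $g_n$ be a standard Gaussian vector in $\mathbb R^n$, and define

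$$c_n\triangleq\frac{2\pi}{n}\bigl(\mathbb E\|g_n\|\bigr)^2=\frac{4\pi}{n}\left(\frac{\Gamma((n+1)/2)}{\Gamma(n/2)}\right)^2. \tag{4}$$

Thus $c_1=4$, $c_2=\pi^2/2$, and $c_3=16/3$. Jensen's inequality gives $c_n<2\pi$, and Stirling's formula gives $c_n\to2\pi$.

**THEOREM 1.**

(a) *For every $A$ and every weight matrix $M$ there is a diagonal matrix $\Delta\succeq M$ such that, for all $b$ for which (1) is solvable,*

$$\kappa(\Delta)\le c_n\,\kappa(M)\le 2\pi\,\kappa(M).$$

(b) *If $n\ge2$ and $0<c<c_{n-1}$, there are a solvable system in $\mathbb R^n$ and a positive definite weight matrix $M$ such that $\kappa(\Delta)>c\,\kappa(M)$ for every diagonal weight matrix $\Delta$.*

To express this in terms of the iterates, suppose $\kappa(M)<\infty$ and let

$$q(M,\omega)\triangleq\sup_{x^0\notin L}\frac{d(x^1)}{d(x^0)},\qquad N(M,\omega)\triangleq\frac1{1-q(M,\omega)}.$$

Here $q$ is the exact worst-case contraction factor of one step of (3). We shall see that $q<1$, so that

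$$d(x^k)\le e^{-k/N(M,\omega)}\,d(x^0). \tag{5}$$

**THEOREM 2.** *If $\kappa(M)<\infty$, the matrix $\Delta$ of Theorem 1(a) satisfies*

$$N(\Delta,\omega)\le2\pi\,N(M,\omega)+\frac{2}{\omega(2-\omega)}\qquad(0<\omega<2). \tag{6}$$

*No factor smaller than $2\pi$ is valid for all systems and all $\omega$. This remains so if $\Delta$ may depend on $b$ and $\omega$, and the last term is replaced by any function of $\omega$.*

## 3. AN ALGORITHM WITH CHANGING WEIGHTS

We now let the matrix and the step vary, and allow some violated inequalities to be ignored.

**ALGORITHM 2.** Fix $0<\omega<2$ and $x^0\in\mathbb R^n$. At step $k$ choose a matrix $M_k\succeq0$, a set $J_k\subseteq I(x^k)$, and a number $\alpha_k\ge0$ with $\alpha_k\rho_{J_k}(M_k)\le\omega$. Put

$$x^{k+1}=x^k-\alpha_kA^TM_k^{J_k}r(x^k). \tag{7}$$

Taking $M_k=M$ and $J_k=I(x^k)$ gives the method of [2] with relaxation at most $\omega$. We say that a run *halves the error at step $K$* if $d(x^K)\le d(x^0)/2$.

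If the matrices are prescribed in advance and the steps obey the uniform bound of Section 2, diagonal weights remain competitive on every system.

**THEOREM 3.** *Let $M_0,\dots,M_{K-1}$ be given weight matrices. Suppose that from every $x^0$ some run of Algorithm 2 with these matrices, with $J_k=I(x^k)$ and $\alpha_k\le\omega/\bar\rho(M_k)$, halves the error at step $K$. Then there is a diagonal weight matrix $\Delta$ with*

$$\kappa(\Delta)\le\frac{8\pi\omega}{2-\omega}\,K.$$

*In particular, if $\omega\le1$, then Algorithm 1 with $\Delta$ and relaxation 1 halves the error from every starting point within $20K$ steps.*

The uniform bound on the steps cannot be omitted, as the example in the Appendix shows. Without it we have a worst-case result. Let $\ell\ge1$ and $0<\varepsilon\le1$. In the $3\ell+1$ unknowns $t$ and $u_j,v_j,w_j$ $(1\le j\le\ell)$, consider the $3\ell+1$ inequalities

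$$
\begin{aligned}
\varepsilon t+\ell^{-1/2}\sum_{j=1}^{\ell}w_j&\le0,\\
v_j&\le0 &&(1\le j\le\ell),\\
\varepsilon s\,u_j-(2+s)v_j-w_j&\le1&&(1\le j\le\ell,\ s=\pm1).
\end{aligned} \tag{8}
$$

**THEOREM 4.** *For the system (8) the following hold.*

(a) *Algorithm 1 with $M=\mathrm{Id}$ and relaxation 1 halves the error from every starting point within $300/\varepsilon^2$ steps.*

(b) *Let $\mathcal M$ be a family of fewer than $e^{\ell/8}$ positive semidefinite matrices. There is a point $x^0$ from which no run of Algorithm 2 with all $M_k\in\mathcal M$ halves the error in fewer than*

$$\frac{2-\omega}{320\,\omega\,\varepsilon^2}$$

*steps.*

The case $\ell=1$ already covers every single matrix $M$, with four inequalities in four unknowns. Note that the coefficient matrix of (8) is nonsingular, so one Richardson step with a suitable $M$ solves the corresponding equations.

## 4. COMPARISON WITH DIAGONAL WEIGHTS

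Theorem 1(a) rests on a diagonal majorant of $M$, which is the solution of a semidefinite program.

**PROPOSITION 1.** *Let $M$ be a weight matrix, and let $\Delta$ minimize $\rho(A^T\Delta A)$ over the diagonal matrices $\Delta\succeq M$. Then, for every $b$,*

$$\rho(A^T\Delta A)\le c_n\,\bar\rho(M). \tag{9}$$

*Proof.* The set $\mathcal D$ of diagonal matrices $\Lambda\succeq M$ is nonempty, closed, and convex. The minimum exists because $\rho(A^T\Lambda A)\ge\Lambda_{ii}\|a_i\|^2\ge0$ on $\mathcal D$.

For a bilinear function on a product of two finite-dimensional convex sets, one of them compact, infimum and supremum may be interchanged [13]. Hence

$$\rho(A^T\Delta A)=\sup_{X\succeq0,\ \operatorname{tr}X=1}\ \inf_{\Lambda\in\mathcal D}\operatorname{tr}(XA^T\Lambda A). \tag{10}$$

It suffices to bound the infimum by $c_n\bar\rho(M)\operatorname{tr}X$ for every positive definite $X$. A singular $X$ is then handled by passing to $X+\eta\,\mathrm{Id}$, which does not decrease the infimum, and letting $\eta\downarrow0$.

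Put $v_i=(a_i^TXa_i)^{1/2}>0$ and $\Lambda_{ii}=(Mv)_i/v_i$. For all $y\in\mathbb R^p$,

$$y^T(\Lambda-M)y=\frac12\sum_{i,j}M_{ij}v_iv_j\left(\frac{y_i}{v_i}-\frac{y_j}{v_j}\right)^2\ge0.$$

Thus $\Lambda\in\mathcal D$, and

$$\operatorname{tr}(XA^T\Lambda A)=\sum_i\Lambda_{ii}v_i^2=\|v\|_M^2. \tag{11}$$

Next take any $\xi\in\mathbb R^n$. For large $\tau$, the set $J=I(\tau\xi)$ contains every $i$ with $\langle a_i,\xi\rangle>0$ and no $i$ with $\langle a_i,\xi\rangle<0$. Therefore $(A\xi)_+=D_JA\xi$, and

$$\|(A\xi)_+\|_M^2=\xi^TA^TM^JA\xi\le\bar\rho(M)\|\xi\|^2. \tag{12}$$

Now let $\xi=X^{1/2}g_n$. Since $\langle a_i,\xi\rangle$ is a centered Gaussian variable with variance $v_i^2$, we have $v=\sqrt{2\pi}\,\mathbb E(A\xi)_+$. The convexity of $\|\cdot\|_M$ and (12) give

$$\|v\|_M^2\le2\pi\,\bar\rho(M)\bigl(\mathbb E\|\xi\|\bigr)^2. \tag{13}$$

In terms of the eigenvalues $\lambda_j$ of $X$,

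$$\mathbb E\|\xi\|=\mathbb E\Bigl(\sum_j\lambda_j(g_n)_j^2\Bigr)^{1/2}.$$

This is a concave symmetric function of the $\lambda_j$, so for a given trace it is largest when they are equal. Hence $2\pi(\mathbb E\|\xi\|)^2\le c_n\operatorname{tr}X$. Together with (10), (11), and (13), this proves (9). ■

*Proof of Theorem 1(a).* The matrix $\Delta$ of Proposition 1 does not depend on $b$. From $\Delta\succeq M$ we get $\mu(\Delta)\ge\mu(M)$. Since $\Delta$ is diagonal, $\Delta\succeq\Delta^J$ for every $J$, and so $\bar\rho(\Delta)\le\rho(A^T\Delta A)\le c_n\bar\rho(M)$. ■

The next lemma is the Fejér estimate of [2, Proposition 1], with a reference point that need not be a solution.

**LEMMA 1.** *Let $M\succeq0$, $\alpha\ge0$, $\alpha\rho_J(M)\le\omega<2$, and $x'=x-\alpha A^TM^Jr(x)$. Then, for every $z\in\mathbb R^n$,*

$$\|x'-z\|^2\le\|x-z\|^2+\frac{\alpha}{2-\omega}\|r(z)\|_{M^J}^2. \tag{14}$$

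*If $M$ is a weight matrix and $J=I(x)$, then also*

$$\|x'-z\|^2\le\|x-z\|^2+\frac{\alpha}{2-\omega}\|r_+(z)\|_M^2 \tag{15}$$

*and*

$$d(x')^2\le d(x)^2-\alpha(2-\omega)\|r_+(x)\|_M^2. \tag{16}$$

*Proof.* Put $S=\|r(x)\|_{M^J}$. We have $A(x-z)=r(x)-r(z)$ and $\|A^TM^Jr(x)\|^2\le\rho_J(M)S^2$. Expanding the square gives

$$\|x'-z\|^2\le\|x-z\|^2-\alpha(2-\omega)S^2+2\alpha\,r(x)^TM^Jr(z).$$

Now (14) follows from the Cauchy–Schwarz inequality and the estimate $2SZ-(2-\omega)S^2\le Z^2/(2-\omega)$.

Under the further hypotheses, $D_Jr(x)=r_+(x)$, $Mr_+(x)\ge0$, and $D_Jr(z)\le r_+(z)$. Hence

$$r(x)^TM^Jr(z)\le r_+(x)^TMr_+(z)\le S\,\|r_+(z)\|_M.$$

This yields (15) in the same way. Taking for $z$ the projection of $x$ onto $L$ yields (16). ■

We can now show that $\kappa$ determines the contraction factor.

**PROPOSITION 2.** *If $M$ is a weight matrix with $\kappa=\kappa(M)<\infty$, then*

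$$\frac{\kappa}{\omega}\le N(M,\omega)\le\frac{2\kappa}{\omega(2-\omega)}. \tag{17}$$

*If $M$ is diagonal, then moreover*

$$N(M,\omega)\le\frac\kappa\omega+\frac2{\omega(2-\omega)}. \tag{18}$$

*Proof.* Write $\bar\rho,\mu,q$ for the quantities belonging to $M$, and $x'$ for the successor of $x$ under (3). By (16), $1-q^2\ge\omega(2-\omega)/\kappa$. Since $1-q\ge(1-q^2)/2$, the upper bound in (17) follows.

For the lower bound take $x\notin L$, and let $z$ be its projection onto $L$. Put $e=(x-z)/d(x)$ and $y=z+\tau e$, where $0<\tau\le d(x)$. Then $d(y)=\tau$, and convexity gives

$$0\le r_+(y)\le\frac{\tau}{d(x)}\,r_+(x).$$

For small $\tau$, every $i\in J=I(y)$ has $r_i(z)=0$, so that $r_+(y)=\tau D_JAe$. As $M$ has nonnegative entries,

$$\langle A^TM^Jr(y),e\rangle=\frac{\|r_+(y)\|_M^2}{\tau}\le\tau\,\frac{\|r_+(x)\|_M^2}{d(x)^2}.$$

The set $L$ lies in the half space $\langle e,\,\cdot-z\rangle\le0$. Hence

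$$d(y')\ge\langle e,y'-z\rangle\ge\tau\left(1-\alpha\frac{\|r_+(x)\|_M^2}{d(x)^2}\right).$$

Since $x\notin L$ was arbitrary, $q\ge1-\alpha\mu=1-\omega/\kappa$.

Now let $M$ be diagonal. The function $F(x)=\frac12\|r_+(x)\|_M^2$ has the continuous gradient $G(x)=A^TMr_+(x)$. Every segment splits into finitely many pieces on which $I(x)$ is constant, so $G$ is Lipschitz with constant $\bar\rho$. Also $G$ vanishes on $L$. For $x\notin L$ it follows that

$$h\triangleq\frac{\|G(x)\|}{\bar\rho\,d(x)}\in[0,1].$$

The point $y=x-G(x)/\bar\rho$ satisfies $d(y)\ge(1-h)d(x)$. The Lipschitz property gives $2F(y)\le2F(x)-\|G(x)\|^2/\bar\rho$. Therefore

$$2F(x)\ge\bigl[\bar\rho h^2+\mu(1-h)^2\bigr]d(x)^2.$$

With $z$ the projection of $x$ onto $L$, we have $\langle G(x),x-z\rangle\ge2F(x)$. Consequently

$$
\begin{aligned}
d(x')^2&\le d(x)^2-4\alpha F(x)+\alpha^2\|G(x)\|^2\\
&\le\Bigl[1-\omega(2-\omega)h^2-\frac{2\omega}{\kappa}(1-h)^2\Bigr]d(x)^2.
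\end{aligned}
$$

For $P,Q>0$, the minimum of $Ph^2+Q(1-h)^2$ is $(P^{-1}+Q^{-1})^{-1}$. Thus

$$N(M,\omega)\le\frac2{1-q^2}\le\frac{2}{\omega(2-\omega)}+\frac\kappa\omega.\qquad ■$$

The inequality (6) follows from (18), Theorem 1(a), and the lower bound in (17).

*Proof of Theorem 3.* Let $\Delta_k$ be the majorant of $M_k$ from Proposition 1, and put

$$\Delta=\sum_{k=0}^{K-1}\frac{\Delta_k}{\bar\rho(M_k)}.$$

Then $\bar\rho(\Delta)\le\rho(A^T\Delta A)\le2\pi K$. A run that halves the error ends at distance at least $d(x^0)/2$ from $x^0$. Summing (15) with $z=x^0$ therefore gives

$$\frac{d(x^0)^2}4\le\frac{\omega}{2-\omega}\sum_{k=0}^{K-1}\frac{\|r_+(x^0)\|_{M_k}^2}{\bar\rho(M_k)}\le\frac{\omega}{2-\omega}\|r_+(x^0)\|_\Delta^2.$$

This holds for every $x^0$, so $\mu(\Delta)\ge(2-\omega)/(4\omega)$, which proves the bound on $\kappa(\Delta)$. If $\omega\le1$, then (18) gives $N(\Delta,1)\le8\pi K+2$. The last assertion follows from (5), because $\lceil(8\pi K+2)\ln2\rceil\le20K$. ■

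## 5. SHARPNESS OF THE CONSTANT

The extremal systems describe a narrow, almost circular cone.

*Proof of Theorem 1(b).* Put $\nu=n-1$. For unit vectors $\theta_1,\dots,\theta_p\in\mathbb R^\nu$ define

$$\psi(y)=\frac1p\sum_{i=1}^p\langle\theta_i,y\rangle_+,$$

and let $\beta_0$ and $\beta$ be the minimum and the maximum of $\psi$ on the unit sphere.

If $\theta$ is uniformly distributed on that sphere and $\|y\|=1$, then

$$\mathbb E\langle\theta,y\rangle_+=\frac{1}{\sqrt{2\pi}\,\mathbb E\|g_\nu\|}=(\nu c_\nu)^{-1/2}.$$

Take $p/2$ independent copies of $\theta$ together with their negatives. The functions $\psi$ are Lipschitz with constant 1. By the law of large numbers, applied on finite nets, they almost surely converge to $(\nu c_\nu)^{-1/2}$ uniformly on the sphere as $p\to\infty$. We may therefore fix vectors with

$$\sum_i\theta_i=0,\qquad\beta_0>0,\qquad\frac1{\nu\beta^2}>c. \tag{19}$$

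For $\varepsilon>0$ consider, in the unknown $x=(y,t)\in\mathbb R^\nu\times\mathbb R$, the system

$$\langle\theta_i,y\rangle+\varepsilon t\le0\qquad(1\le i\le p). \tag{20}$$

It has the solution $0$. Adding the inequalities shows that $t\le0$ on $L$.

Let $\Delta$ be a diagonal weight matrix. At $x=(0,1)$ every residual equals $\varepsilon$, and $d(x)=1$. Hence

$$\mu(\Delta)\le\varepsilon^2\operatorname{tr}\Delta,\qquad \bar\rho(\Delta)\ge\rho\Bigl(\sum_i\Delta_{ii}\theta_i\theta_i^T\Bigr)\ge\frac{\operatorname{tr}\Delta}{\nu},$$

and therefore

$$\kappa(\Delta)\ge\frac1{\nu\varepsilon^2}. \tag{21}$$

Now let $M_*$ have all its entries equal to $p^{-2}$. Then $A^TM_*^JA=ff^T$ with $f=p^{-1}\sum_{i\in J}(\theta_i,\varepsilon)$. For a unit vector $y$ we have $p^{-1}\sum_{i\in J}\langle\theta_i,y\rangle\le\psi(y)\le\beta$. It follows that

$$\bar\rho(M_*)\le\beta^2+\varepsilon^2.$$

To estimate $\mu(M_*)$, take $x=(y,t)\notin L$ and put

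$$S=\|r_+(x)\|_{M_*}=\frac1p\sum_i r_i(x)_+.$$

*Case 1.* If $t\ge0$, then $S\ge p^{-1}\sum_ir_i(x)=\varepsilon t$ and $S\ge\psi(y)\ge\beta_0\|y\|$. Hence

$$d(x)^2\le\|x\|^2\le(\varepsilon^{-2}+\beta_0^{-2})S^2.$$

*Case 2.* If $t<0$, put $H=\max_i\langle\theta_i,y\rangle$. Then $H>\varepsilon|t|$ and $H\ge\psi(y)\ge\beta_0\|y\|$. The point $(\varepsilon|t|y/H,\ t)$ belongs to $L$, so

$$d(x)\le\frac{\|y\|}{H}(H+\varepsilon t)\le\frac{\max_i r_i(x)}{\beta_0}\le\frac{pS}{\beta_0}.$$

The two cases give

$$\kappa(M_*)\le(\beta^2+\varepsilon^2)(\varepsilon^{-2}+p^2\beta_0^{-2}). \tag{22}$$

As $\varepsilon\to0$, the quotient of the right sides of (21) and (22) tends to $1/(\nu\beta^2)>c$. Fix $\varepsilon$ so small that this quotient exceeds $c$, and take $M=M_*+\eta\,\mathrm{Id}$ with $\eta>0$. This matrix is positive definite, and

$$\mu(M)\ge\mu(M_*),\qquad\bar\rho(M)\le\bar\rho(M_*)+\eta\rho(A^TA).$$

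For small $\eta$ it has the required property. ■

*Completion of the proof of Theorem 2.* Let $0<c'<2\pi$. Choose $c\in(c',2\pi)$, then $n$ with $c_{n-1}>c$, and then $\omega$ so small that $c''\triangleq(1-\omega/2)c>c'$. In the preceding example, (17) gives

$$N(\Delta,\omega)\ge\frac{\kappa(\Delta)}{\omega}>\frac{c\,\kappa(M)}\omega\ge c''N(M,\omega)$$

for every diagonal weight matrix with $\kappa(\Delta)<\infty$. By (21),

$$N(\Delta,\omega)-c'N(M,\omega)\ge\frac{1-c'/c''}{\omega\nu\varepsilon^2}.$$

The right side is unbounded as $\varepsilon\to0$. ■

## 6. A SYSTEM THAT RESISTS CHANGING WEIGHTS

We turn to Theorem 4. Label the inequalities of (8) by $0$, $j$, and $(j,s)$, in the order displayed. For $\sigma\in\{-1,1\}^\ell$ put

$$C_\sigma\triangleq\{0\}\cup\{1,\dots,\ell\}\cup\{(j,\sigma_j)\mid1\le j\le\ell\}.$$

The rows in $C_\sigma$ nearly cancel:

$$r_0(x)+\ell^{-1/2}\sum_j\bigl[(2+\sigma_j)r_j(x)+r_{(j,\sigma_j)}(x)\bigr]=\varepsilon t+\ell^{-1/2}\sum_j(\varepsilon\sigma_ju_j-1). \tag{23}$$

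To profit from this cancellation, a matrix must roughly reproduce the multipliers $2+\sigma_j$. They belong to rows that all the sets $C_\sigma$ share, so one matrix can serve only a small fraction of the sign vectors.

To make this precise, define the *signature* $\tau(M)\in\{-1,1\}^\ell$ of $M\succeq0$ by setting $\tau_j(M)=1$ if $\sqrt\ell\,M_{j0}\ge2M_{00}$, and $\tau_j(M)=-1$ otherwise.

**LEMMA 2.** *If $\sigma$ and $\tau(M)$ differ in at least $\ell/4$ places, and $0\in J\subseteq C_\sigma$, then $M_{00}\le40\,\rho_J(M)$.*

*Proof.* We may assume $M_{00}>0$. Put $\varphi_i=\sqrt\ell\,M_{i0}/M_{00}$ for $i\in J$, and $\varphi_i=0$ otherwise. The Cauchy–Schwarz inequality for the form $M^J$, applied with the coordinate vector of index $0$, gives $M^J\succeq(M_{00}/\ell)\varphi\varphi^T$. Hence

$$\rho_J(M)\ge\frac{M_{00}}{\ell}\|A^T\varphi\|^2. \tag{24}$$

The components of $A^T\varphi$ belonging to $v_j$ and $w_j$ are

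$$V_j=\varphi_j-(2+\sigma_j)\varphi_{(j,\sigma_j)},\qquad W_j=1-\varphi_{(j,\sigma_j)}.$$

Therefore

$$(\varphi_j-2-\sigma_j)^2=\bigl(V_j-(2+\sigma_j)W_j\bigr)^2\le10\,(V_j^2+W_j^2).$$

The left side is at least 1 whenever $\sigma_j\ne\tau_j(M)$. Indeed, if $j\notin J$, then $\varphi_j=0$. If $j\in J$, then either $\sigma_j=1$ and $\varphi_j<2$, or $\sigma_j=-1$ and $\varphi_j\ge2$. It follows that $\|A^T\varphi\|^2\ge\ell/40$, and (24) completes the proof. ■

*Proof of Theorem 4(b).* By Hoeffding's inequality [7], the probability of at most $\ell/4$ heads in $\ell$ fair coin tosses is at most $e^{-\ell/8}$. Since $|\mathcal M|<e^{\ell/8}$, some $\sigma$ differs from every $\tau(M)$, $M\in\mathcal M$, in at least $\ell/4$ places. Fix this $\sigma$, and let $x^0$ be the point

$$t=1,\qquad u_j=\sigma_j/\varepsilon,\qquad v_j=w_j=0.$$

Its residuals are

$$r_0(x^0)=\varepsilon,\qquad r_j(x^0)=r_{(j,\sigma_j)}(x^0)=0,\qquad r_{(j,-\sigma_j)}(x^0)=-2. \tag{25}$$

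The affine function (23) is nonpositive on $L$, equals $\varepsilon$ at $x^0$, and has a gradient of norm $\varepsilon\sqrt2$. So $d(x^0)\ge1/\sqrt2$. A run therefore cannot halve the error before the first index $K$ with

$$\|x^K-x^0\|^2\ge\tfrac18.$$

If there is no such index, there is nothing to prove.

Let $k<K$. The rows $(j,s)$ have norm at most $\sqrt{11}$, and $\sqrt{11/8}<2$. Thus $x^k$ satisfies all the inequalities $(j,-\sigma_j)$, and $J_k\subseteq C_\sigma$. By (25), the quantity $\|r(x^0)\|^2_{M_k^{J_k}}$ vanishes if $0\notin J_k$, and equals $\varepsilon^2(M_k)_{00}$ otherwise. By Lemma 2, in both cases

$$\alpha_k\|r(x^0)\|^2_{M_k^{J_k}}\le40\,\varepsilon^2\alpha_k\rho_{J_k}(M_k)\le40\,\omega\varepsilon^2.$$

Summing (14) with $z=x^0$ yields

$$\frac18\le\frac{40\,\omega\varepsilon^2}{2-\omega}\,K,$$

which is the assertion. ■

*Proof of Theorem 4(a).* Row $0$ has squared norm at most 2. The other rows fall into $\ell$ groups with disjoint sets of unknowns, and the squared norms in a group add up to at most $1+11+3$. Hence $\bar\rho(\mathrm{Id})\le\rho(A^TA)\le17$.

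Given $x$, put $e=r_+(x)$ and $h_j=3e_j+e_{(j,1)}+e_{(j,-1)}$. Lower each $v_j$ by $e_j$, raise each $w_j$ by $h_j$, and lower $t$ by $(e_0+\|h\|)/\varepsilon$. The first change enforces the inequalities $j$, and the second enforces the inequalities $(j,s)$. The third enforces inequality $0$, because $\ell^{-1/2}\sum_jh_j\le\|h\|$. The resulting point lies in $L$.

By the Cauchy–Schwarz inequality,

$$\|h\|^2\le11(\|e\|^2-e_0^2),\qquad(e_0+\|h\|)^2\le12\|e\|^2.$$

Consequently

$$d(x)^2\le(1+11+12\varepsilon^{-2})\|e\|^2\le24\,\varepsilon^{-2}\|r_+(x)\|^2.$$

Thus $\kappa(\mathrm{Id})\le408/\varepsilon^2$, and (18) gives $N(\mathrm{Id},1)\le410/\varepsilon^2$. By (5), the error is halved within $\lceil410\,\varepsilon^{-2}\ln2\rceil\le300/\varepsilon^2$ steps. ■

## APPENDIX

We show that the comparison of Theorem 3 fails for steps adapted to the violated set, even with one fixed matrix. For $0<\varepsilon<1$ consider, in the unknown $x=(y,t)\in\mathbb R^2$, the system

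$$y+\varepsilon t\le0,\qquad-y+\varepsilon t\le0. \tag{26}$$

The off-diagonal entries of $AA^T$ equal $\varepsilon^2-1<0$, so $M=(AA^T)^{-1}$ is a positive definite weight matrix.

**PROPOSITION A1.** *For (26), Algorithm 2 with $M_k=M$, $J_k=I(x^k)$, and $\alpha_k=1/(2\rho_{J_k}(M))$ halves the error from every $x^0\notin L$ within $\lceil\log_2(1/\varepsilon)\rceil+3$ steps. From $x^0=(0,1)$, every run of Algorithm 2 with diagonal matrices $M_k$ needs at least $(2-\omega)/(4\omega\varepsilon^2)$ steps to halve the error.*

*Proof.* By (16), $d(x^k)$ does not increase along the first run. If $x^k$ violates both inequalities, then $x^{k+1}=x^k/2$, because $A^TMA=\mathrm{Id}$. Since $L$ is a cone, the error is then halved at step $k+1$.

By symmetry we may assume that $x^0$ violates only the first inequality. Write $x^0=z+he$, where $e=a_1/\|a_1\|$, $\langle a_1,z\rangle=0$, and $0<h\le d(x^0)$. Up to and including the first iterate that violates both inequalities, we have $x^k=z+2^{-k}he$.

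If $z\in L$, then $d(x^1)\le h/2$. If $\|z\|\le h/4$, then either $x^1$ violates both inequalities or $d(x^2)\le\|x^2\|\le h/2$. In the remaining case,

$$r_2(z)=\frac{2\varepsilon\|z\|}{\sqrt{1+\varepsilon^2}}>\frac{\varepsilon h}4,\qquad\langle a_2,e\rangle>-1.$$

Hence $z+2^{-k}he$ violates both inequalities as soon as $2^k\ge4/\varepsilon$. This proves the first assertion.

At $x^0=(0,1)$ both residuals equal $\varepsilon$, and $d(x^0)=1$. For a diagonal $\Delta\succeq0$, the first diagonal entry of $A^T\Delta^JA$ is $\sum_{i\in J}\Delta_{ii}$. Therefore

$$\|r(x^0)\|_{\Delta^J}^2=\varepsilon^2\sum_{i\in J}\Delta_{ii}\le\varepsilon^2\rho_J(\Delta).$$

Summing (14) gives $\|x^K-x^0\|^2\le K\omega\varepsilon^2/(2-\omega)$. The left side is at least $1/4$ if the error is halved at step $K$. ■
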